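# Level Sets and Constraint Qualifications in Surrogate Duality with Reverse Quasiconvex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki proved that a quasiconvex program in $\mathbb R^n$ with one reverse quasiconvex constraint has the same optimal value as its surrogate dual, under semicontinuity assumptions and a closed cone condition on every linearized subproblem. We improve this theorem in two ways, for convex constraints together with finitely many reverse constraints that remove open convex sets. First, we extend the duality from optimal values to the topology of level sets. For a lower semicontinuous quasiconvex objective with bounded level sets, the primal and dual closed level sets have the same Čech cohomology, without any constraint qualification. For an upper semicontinuous one, the strictly feasible parts of the strict level sets are homotopy equivalent under a weaker form of Suzuki's condition. Second, we give a necessary and sufficient condition for the optimal values to agree for all upper semicontinuous quasiconvex objectives. It applies if the convex constraints are finite in number or analytic, and also if Suzuki's cones are convex, in particular if they are closed.

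*2020 Mathematics Subject Classification.* 90C26, 49N15, 90C46.

*Key words and phrases.* Quasiconvex programming, reverse quasiconvex constraint, surrogate duality, level set, constraint qualification.

## 1. Introduction

Many nonconvex optimization problems have a constraint set of the form
$$A=\{x\in\mathbb R^n\mid \forall i\in I,\ g_i(x)\le 0,\ \ \forall j\in\{1,\dots,m\},\ h_j(x)\ge 0\}. \tag{1.1}$$
Here the $g_i$ are convex. If $h_j$ is convex too, then $h_j(x)\ge0$ is a reverse convex constraint. It defines a union of halfspaces, so the problem splits into convex subproblems. This underlies the duality theory of Lemaire [9]. It also underlies the Lagrange-type theorems of Martínez-Legaz and Volle [11], Fujiwara and Kuroiwa [4], and Harada and Kuroiwa [6], which impose constraint qualifications on the subproblems.

Suzuki [15] carried the method over to one reverse quasiconvex constraint. Let $\sigma$ be the support function of $\{x\mid h(x)<0\}$. Theorem 5.1 of [15] states that, for every upper semicontinuous (usc) quasiconvex $f$,
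$$\inf_{x\in A}f(x)=\inf_v\theta(v),\qquad \theta(v)=\max_{\mu,\lambda\ge0}\inf\Big\{f(x)\ \Big|\ \mu(\sigma(v)-\langle v,x\rangle)+\sum_i\lambda_ig_i(x)\le0\Big\}. \tag{1.2}$$
Its main assumption is that a cone $\Sigma_v$, introduced by Suzuki and Kuroiwa [16], is closed for every $v$. This assumption can fail even when $A$ is one disc minus another (Example 4.4). We strengthen the conclusion and weaken the assumption, in both cases for any $m$ and with $\theta$ defined as a supremum.

Equation (1.2) says that the strict level sets of the two problems are empty at the same levels. We show that much more of their topology agrees.

- If $f$ is lower semicontinuous (lsc) with bounded level sets, then the closed level sets have the same Čech cohomology, and for semialgebraic data the same homotopy type. No constraint qualification is needed (Theorem 4.1).
- If $f$ is usc and $\Sigma_v$ is closed for the strictly feasible subproblems, then the strictly feasible parts of the strict level sets are homotopy equivalent. For one reverse constraint on a bounded convex set, this extends to the whole level sets under Farkas–Minkowski and transversality conditions (Theorem 4.3).

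Example 4.5 shows that Suzuki's hypotheses alone do not give a homotopy equivalence of the whole level sets.

We then determine exactly when the values in (1.2) agree for all usc quasiconvex $f$ (Theorem 5.4). The characterization applies if $I$ is finite, if the $g_i$ are analytic, or if the cones $\Sigma_v$ are convex. The last case includes Suzuki's hypothesis. For finitely many differentiable constraints whose convex part defines a bounded set, the Abadie condition for the original system suffices (Corollary 5.6).

Several of the ideas have precedents. That nonconvex duality preserves more than the optimal value goes back to Toland [17]; see Tudisco and Zhang [18] for min-max critical values. Comparing two spaces through a relation between them is Dowker's idea [3]. Section 5 uses the facial reduction of Borwein and Wolkowicz [1], with sequences as in Liu and Pataki [10]. It also uses iterated tangent cones, which Roshchina and Tunçel [13] studied for convex sets. Proving necessity by constructing an objective follows Gould and Tolle [5].

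Section 2 collects notation and known results. Section 3 gives a topological form of the linear characterization of reverse constraints. Section 4 treats level sets, and Section 5 treats optimal values.

## 2. Preliminaries

We write $\mathbb S$ for the unit sphere of $\mathbb R^n$, and cl, ri, co, cone for closure, relative interior, convex hull and conical hull. For a convex set $W$, $\sigma_W$ is its support function and $N_W(x)$ its normal cone. Level sets are written $L(f,\diamond,\alpha)=\{x\mid f(x)\diamond\alpha\}$. Objective functions may take the values $\pm\infty$. The set of finitely supported nonnegative families is $\mathbb R_+^{(I)}$.

A *cone* is a set invariant under multiplication by positive scalars. The polar of $K$ is $K^\circ=\{d\mid \forall a\in K,\ \langle a,d\rangle\le0\}$. The tangent cone of $X$ at $d$ is
$$T_X(d)=\{u\mid \exists\, t_k\downarrow0,\ \exists\, u_k\to u,\ d+t_ku_k\in X\}.$$
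It is a closed cone. If $X$ is a cone, then $T_X(d)+\mathbb Rd=T_X(d)$.

We identify $a=(w,\beta)\in\mathbb R^{n+1}$ with the affine function $a(x)=\langle w,x\rangle-\beta$. With $\hat x=(x,-1)$ we have $a(x)=\langle a,\hat x\rangle$. Let $G$ be a real-valued convex function and put $S(G)=L(G,\le,0)$. The epigraph $\operatorname{epi}G^*$ of its Fenchel conjugate is the set of affine minorants of $G$. The polar of this set lies in $\{z_{n+1}\le0\}$, and it contains $\hat x$ exactly when $x\in S(G)$. The bipolar theorem therefore gives the following known facts, cf. [7]:
$$\begin{aligned}S(G)\neq\emptyset&\ \Longrightarrow\ \operatorname{cl}\operatorname{cone}\operatorname{epi}G^*=\{a\mid a\le0\text{ on }S(G)\},\\ S(G)=\emptyset&\ \Longrightarrow\ \operatorname{cl}\operatorname{cone}\operatorname{epi}G^*\text{ contains the constant function }1.\end{aligned}\tag{2.1}$$

In the next two theorems the $g_i$ are real-valued convex functions on $\mathbb R^n$, and $C=\{x\mid\forall i\in I,\ g_i(x)\le0\}$.

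**Theorem 2.1** ([16]). *Let $C\neq\emptyset$, and suppose that $\bigcup_{\lambda\in\mathbb R_+^{(I)}}\operatorname{cl}\operatorname{cone}\operatorname{epi}(\sum\lambda_ig_i)^*$ is closed. Then every usc quasiconvex $f$ satisfies*
$$\inf_Cf=\max_{\lambda\in\mathbb R_+^{(I)}}\inf\Big\{f(x)\ \Big|\ \sum\lambda_ig_i(x)\le0\Big\}.$$

**Theorem 2.2** ([12, Theorem 21.3]). *Let $Z$ be a nonempty closed convex set disjoint from $C$. If $Z$ and the functions $g_i$ have no common direction of recession, then $\sum\lambda_ig_i>0$ on $Z$ for some $\lambda\in\mathbb R_+^{(I)}$.*

We also need two results from topology.

**Theorem 2.3** ([14, Theorem 6.9.15], [8]). *A continuous surjection between compact metric spaces whose fibres are contractible induces isomorphisms in Čech cohomology. If both spaces are compact polyhedra, it is a homotopy equivalence.*

**Theorem 2.4** ([2]). *Let $Z$ be a metric space, and let $\Gamma(z)\subset\mathbb R^N$ be nonempty and convex for each $z\in Z$. If all lower sections $\{z\mid u\in\Gamma(z)\}$ are open, then $\Gamma$ has a continuous selection.*

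The selection is obtained from a partition of unity subordinate to the lower sections.

Finally, let $Y\subset Z$. A homotopy $H_t\colon Z\to Z$ *pushes $Z$ into $Y$* if $H_0$ is the identity and $H_t(Z)\subset Y$ for $0<t\le1$. The inclusion of $Y$ in $Z$ is then a homotopy equivalence, with inverse $H_1$.

## 3. Reverse quasiconvex constraints

The following assumptions hold throughout.

- Each $g_i$ is a real-valued convex function on $\mathbb R^n$, and $C=\{x\mid\forall i\in I,\ g_i(x)\le0\}$.
- Each $D_j=L(h_j,<,0)$ is nonempty, open and convex.
- The set $A=C\setminus\bigcup_jD_j$ is nonempty.

Put $\sigma_j=\sigma_{D_j}$, $B_j=\operatorname{ri}\operatorname{dom}\sigma_j$, and
$$\ell_j(u,x)=\sigma_j(u)-\langle u,x\rangle.$$
The function $\ell_j$ is lsc, sublinear in $u$, and continuous on $B_j\times\mathbb R^n$.

**Lemma 3.1.**

(i) *The closed convex cone $\{u\mid\ell_j(u,x)\le0\}$ contains no line. It differs from $\{0\}$ if and only if $x\notin D_j$.*

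(ii) *A nonempty compact convex set $E$ is disjoint from $\operatorname{cl}D_j$ if and only if $\ell_j(u,\cdot)<0$ on $E$ for some $u\in B_j$.*

*Proof.* (i) Since $D_j$ is open, $\sigma_j(u)>\langle u,z\rangle$ for all $u\ne0$ and $z\in D_j$. Hence the cone is $\{0\}$ when $x\in D_j$. Also $\sigma_j(u)+\sigma_j(-u)>0$ for $u\neq0$, which excludes lines. If $x\notin D_j$, separation gives a nonzero element.

(ii) If the sets are disjoint, strict separation gives such a $u$ in $\operatorname{dom}\sigma_j$. Adding a small positive multiple of an element of $B_j$ moves $u$ into $B_j$ and preserves the inequality. The converse is clear. □

Define
$$\Omega=\prod_{j=1}^m(\mathbb S\cap\operatorname{dom}\sigma_j),\qquad\Omega_0=\prod_{j=1}^m(\mathbb S\cap B_j),\qquad A_v=\{x\in C\mid\forall j,\ \ell_j(v_j,x)\le0\}.$$
Lemma 3.1 gives $A=\bigcup_{v\in\Omega}A_v$, which is the linear characterization of [15, Theorem 3.2]. We now show that it preserves topology. For a convex set $W$, put
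$$R(W)=\{(x,v)\in W\times\Omega\mid\forall j,\ \ell_j(v_j,x)\le0\},$$
$$R^s(W)=\{(x,v)\in W\times\Omega_0\mid\forall j,\ \ell_j(v_j,x)<0\}.$$
Let $\pi_1(x,v)=x$ and $\pi_2(x,v)=v$.

**Theorem 3.2.** *Let $W\subset\mathbb R^n$ be convex.*

(i) *If $W$ is compact, then $R(W)$ is compact, and both maps*
$$W\setminus\bigcup_jD_j\ \xleftarrow{\ \pi_1\ }\ R(W)\ \xrightarrow{\ \pi_2\ }\ \pi_2R(W)$$
*are surjections with contractible fibres.*

(ii) *Both maps*
$$W\setminus\bigcup_j\operatorname{cl}D_j\ \xleftarrow{\ \pi_1\ }\ R^s(W)\ \xrightarrow{\ \pi_2\ }\ \pi_2R^s(W)$$
*are homotopy equivalences.*

*Proof.* (i) By lower semicontinuity, $R(W)$ is closed in $W\times\mathbb S^m$. The fibres of $\pi_2$ are convex. By Lemma 3.1(i), $\pi_1$ has the stated image. Each of its fibres is a product of sets $\mathbb S\cap K$, where $K\ne\{0\}$ is a convex cone containing no line. Such a set contracts to any of its points along normalized segments.

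(ii) The fibres of $\pi_2$ are convex. Their lower sections are open because $\sigma_j$ is continuous on $B_j$. Theorem 2.4 gives a continuous section of $\pi_2$. Moving along segments in each fibre deforms $R^s(W)$ onto the image of this section.

For $x\in W\setminus\bigcup_j\operatorname{cl}D_j$, let
$$\Gamma(x)=\Big\{u\in\prod_jB_j\ \Big|\ \forall j,\ \ell_j(u_j,x)<0\Big\}.$$
This set is convex, and it is nonempty by Lemma 3.1(ii). No element has a zero component, and the lower sections are open. Normalizing the components of a continuous selection gives a section of $\pi_1$. Moving along normalized segments in each fibre deforms $R^s(W)$ onto its image. □

For $v\in\Omega$, let
$$\mathcal G_v=\Big\{\sum_{j}\mu_j\ell_j(v_j,\cdot)+\sum_i\lambda_ig_i\ \Big|\ \mu\in\mathbb R^m_+,\ \lambda\in\mathbb R_+^{(I)}\Big\},\qquad\Sigma_v=\bigcup_{G\in\mathcal G_v}\operatorname{cl}\operatorname{cone}\operatorname{epi}G^*.$$
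The value of the subproblem and the *surrogate dual function* are
$$p(v)=\inf_{A_v}f,\qquad\theta(v)=\sup_{G\in\mathcal G_v}\ \inf_{S(G)}f.$$
Since $A_v\subset S(G)$ for all $G\in\mathcal G_v$,
$$\theta\le p,\qquad\inf_\Omega p=\inf_Af.\tag{3.1}$$

**Remark 3.3.** This setting includes that of [15, Theorem 5.1]. There $m=1$, the set $D=L(h,<,0)$ is convex, and the Q-conjugate $h^Q(v,\langle v,\cdot\rangle)$ is assumed to be lsc for every $v$. If $D=\emptyset$, the reverse constraint is void. Otherwise consider
$$\{x\mid h^Q(v,\langle v,x\rangle)\le0\}=\{x\mid\forall z\in D,\ \langle v,z\rangle<\langle v,x\rangle\}.$$
These sets are closed, so no hyperplane supports $D$ at a point of $D$. Hence $D$ is open.

The number $-(\overline h_v)^{-1}(0)$ of [15] is $\sigma_D(v)$. Directions with $\sigma_D(v)=\infty$ give empty subproblems. The vector $v=0$ has to be omitted from the formula of [15], because its affine constraint reads $0\le0$.

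## 4. Duality for level sets

We begin with a theorem that needs no constraint qualification.

**Theorem 4.1.** *Let $f$ be lsc and quasiconvex with $\inf_Af<\infty$. Assume that $C\cap L(f,\le,\alpha)$ is bounded for every $\alpha\in\mathbb R$. Then, for every $\alpha\in\mathbb R$, the sets*
$$A\cap L(f,\le,\alpha)\qquad\text{and}\qquad L(\theta,\le,\alpha)$$
*are compact and have isomorphic Čech cohomology. The isomorphisms commute with the inclusions between levels. If $C$, the $D_j$ and $L(f,\le,\alpha)$ are semialgebraic, then the two sets are homotopy equivalent.*

*Proof.* We first check, by a standard argument, that $\theta=p$. Let $\alpha<p(v)$ and $Z=L(f,\le,\alpha)$, so that $Z\cap A_v=\emptyset$. If $Z=\emptyset$, then $\theta(v)\ge\alpha$.

Otherwise choose $\beta\ge\alpha$ with $C\cap L(f,\le,\beta)\neq\emptyset$. A common direction of recession of $Z$ and the $g_i$ would be a direction of recession of this bounded set, so there is none. Apply Theorem 2.2 to the system defining $A_v$. It gives $G\in\mathcal G_v$ with $G>0$ on $Z$, and again $\theta(v)\ge\alpha$. With (3.1), this proves $\theta=p$.

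Now fix any $\alpha\in\mathbb R$ and put $W=C\cap L(f,\le,\alpha)$. By compactness of the level sets in $C$, $p(v)\le\alpha$ holds exactly when $A_v$ meets $W$. Thus
$$A\cap L(f,\le,\alpha)=\pi_1R(W),\qquad L(\theta,\le,\alpha)=\pi_2R(W).$$
Theorems 3.2(i) and 2.3 give the isomorphisms. They are induced by coordinate projections, so they commute with inclusions.

In the semialgebraic case, $R(W)$ and its projections are compact semialgebraic sets by the Tarski–Seidenberg theorem. They are therefore triangulable, and the second part of Theorem 2.3 applies. □

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, the following statements hold.*

(i) *If $f>-\infty$, then $\min_Af=\min_\Omega\theta$, and the two solution sets have isomorphic Čech cohomology.*

(ii) *At every level, the relation $x\in A_v$ induces a bijection between the connected components of the primal and dual closed level sets.*

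(iii) *Suppose that each $D_j$ is invariant under translation by a subspace of codimension $r_j$. Then the Čech cohomology of $A\cap L(f,\le,\alpha)$ vanishes in degrees greater than $\sum_j(r_j-1)$.*

*Proof.* For (i), apply Theorem 4.1 at and below the level $\min_Af$. For (ii), a continuous surjection between compact metric spaces with connected fibres induces a bijection of components. For (iii), $L(\theta,\le,\alpha)$ is a compact subset of a product of spheres of dimensions $r_j-1$, and Čech cohomology vanishes above the covering dimension. □

We turn to usc objectives, as in [15]. The strictly feasible parts of the two problems are
$$A^s=C\setminus\bigcup_j\operatorname{cl}D_j,\qquad\Omega^s=\{v\in\Omega_0\mid\exists x\in C,\ \forall j,\ \ell_j(v_j,x)<0\}.$$
We use two conditions on the original constraints.

**(FM)** Every affine function that is nonpositive on $C$ is a minorant of $\sum\lambda_ig_i$ for some $\lambda\in\mathbb R_+^{(I)}$.

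**(MF)** For every $x\in A$ there is $y\in C$ such that $\langle u,y-x\rangle>0$ whenever $x\in\operatorname{cl}D_j$ and $0\ne u\in N_{\operatorname{cl}D_j}(x)$.

The first is the Farkas–Minkowski condition. It holds, for example, if $I$ is finite and the $g_i$ have a Slater point. The second is a transversality condition of Mangasarian–Fromovitz type.

**Theorem 4.3.** *Let $f$ be usc and quasiconvex, and let $\alpha\in\mathbb R$. Assume that $\Sigma_v$ is closed for every $v\in\Omega^s$; this is the case if (FM) holds. Then the following statements hold.*

(i) *The supremum defining $\theta(v)$ is attained for every $v\in\Omega^s$, and $A^s\cap L(f,<,\alpha)$ is homotopy equivalent to $\Omega^s\cap L(\theta,<,\alpha)$.*

(ii) *If (MF) holds, then $A\cap L(f,<,\alpha)$ is homotopy equivalent to $\Omega^s\cap L(\theta,<,\alpha)$.*

(iii) *If $m=1$, $C$ is bounded, and (FM) and (MF) hold, then $A\cap L(f,<,\alpha)$ is homotopy equivalent to $L(\theta,<,\alpha)$.*

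*Proof.* Suppose that (FM) holds, and let $v\in\Omega^s$. Let $a$ be affine and nonpositive on $A_v$. The Lagrange multiplier theorem under Slater's condition gives $\mu\ge0$ with $a-\sum\mu_j\ell_j(v_j,\cdot)\le0$ on $C$. By (FM), $a$ is a minorant of a member of $\mathcal G_v$. Thus $\Sigma_v=\{a\mid a\le0\text{ on }A_v\}$, which is closed.

In the rest of the proof, $U=L(f,<,\alpha)$ and $W=C\cap U$. The set $U$ is open and convex.

(i) By Theorem 2.1, $\theta=p$ on $\Omega^s$, and the supremum is attained there. Let $v\in\Omega^s$ and $x\in A_v\cap U$. Moving $x$ slightly towards a strictly feasible point of the subproblem gives $x'$ with $(x',v)\in R^s(W)$. Conversely, $(x,v)\in R^s(W)$ implies $v\in\Omega^s$ and $p(v)<\alpha$. Hence
$$\Omega^s\cap L(\theta,<,\alpha)=\pi_2R^s(W),$$
and Theorem 3.2(ii) applies.

(ii) Put $\delta_j(x)=\max_{u\in\mathbb S}(-\ell_j(u,x))$, and let $E_j(x)\subset\mathbb S$ be the set of maximizers. The function $\delta_j$ is 1-Lipschitz, and $E_j$ has a closed graph. Let $x\in A$. If $x\notin\operatorname{cl}D_j$, then $\delta_j(x)>0$. Otherwise $\delta_j(x)=0$ and $E_j(x)=\mathbb S\cap N_{\operatorname{cl}D_j}(x)$.

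For $x\in A\cap U$, define
$$\Gamma(x)=\{y\in W\mid\forall j,\ \forall u\in E_j(x),\ \delta_j(x)+\langle u,y-x\rangle>0\}.$$
This set is convex. It contains $x+s(y-x)$ for small $s>0$, where $y$ is given by (MF). Its lower sections are open, because $E_j$ has a closed graph and $\mathbb S$ is compact. Let $y(\cdot)$ be a continuous selection.

For $u\in E_j(x)$ we have $\ell_j(u,x)\le0$ and $\ell_j(u,y(x))<0$. Therefore $(1-t)x+ty(x)$ pushes $A\cap U$ into $A^s\cap U$. Now use (i).

(iii) We omit the index $j$ and put $V=L(\theta,<,\alpha)$. By (ii), it suffices to push $V$ into $\pi_2R^s(W)$. We may assume $V\neq\emptyset$. Note that for $v\in V$, no member of $\mathcal G_v$ is positive throughout $U$.

First, $W\ne\emptyset$. Otherwise some affine function is positive on $U$ and nonpositive on $C$. By (FM), some $\sum\lambda_ig_i$ is then positive on $U$, which is impossible.

Let $E(v)$ be the set of maximizers of $\langle v,\cdot\rangle$ on the compact convex set $\operatorname{cl}W$. We claim that every $v\in V$ satisfies
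$$\sigma_D(v)\le\sigma_W(v),\qquad E(v)\cap\operatorname{cl}D=\emptyset.\tag{4.1}$$
This is clear if $\sigma_D(v)<\sigma_W(v)$. Suppose that $\varepsilon=\sigma_D(v)-\sigma_W(v)\ge0$. Since the open set $U$ meets $C$, [12, Corollary 16.4.1] gives a decomposition $v=v'+v''$ with $\sigma_W(v)=\sigma_U(v')+\sigma_C(v'')$. Apply (FM) to $\langle v'',\cdot\rangle-\sigma_C(v'')$. We obtain $\lambda$ with
$$\ell(v,\cdot)+\sum\lambda_ig_i\ \ge\ \varepsilon+\sigma_U(v')-\langle v',\cdot\rangle.$$
The right side is positive on $U$ unless $\varepsilon=0$ and $v'=0$. Hence $\sigma_D(v)=\sigma_W(v)=\sigma_C(v)$. A point of $E(v)\cap\operatorname{cl}D$ would now be a point of $A$ at which $v$ is normal to both $C$ and $\operatorname{cl}D$. This contradicts (MF) and proves (4.1).

By (4.1) and Lemma 3.1(ii), the convex set
$$\Gamma(v)=\{u\in B\mid\ell(u,\cdot)<0\text{ on }E(v)\}$$
is nonempty for $v\in V$. Its lower sections are open, because $E$ has a closed graph and takes values in a compact set. Let $u(\cdot)$ be a continuous selection, and put $v_t=(1-t)v+tu(v)$.

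Let $0<t\le1$. Then $v_t\in B$, and $\ell(v_t,\cdot)<0$ on $E(v)$ by (4.1). So $v_t\ne0$, and $\ell(v_t,\cdot)$ is negative at some point of $W$. Thus $v_t/\|v_t\|$ pushes $V$ into $\pi_2R^s(W)$. □

Statement (iii) implies $\inf_Af=\inf_\Omega\theta$, although some subproblems may have a duality gap.

**Example 4.4.** In $\mathbb R^2$, let $g(x)=\|x\|-1$, and let $D$ be the open unit disc centred at $e_2$. Conditions (FM) and (MF) hold, so Theorem 4.3(iii) applies.

Take $v=e_1$. Then $A_v=\{e_1\}$, and the members of $\mathcal G_v$ are
$$G(x)=\lambda(\|x\|-1)+\mu(1-x_1).$$
Every $S(G)$ meets $O=\{x\mid x_1+x_2>1\}$. Indeed, if $\lambda=\mu$, then $2e_1\in S(G)$. If $\lambda\neq\mu$, then $\nabla G(e_1)=(\lambda-\mu)e_1$, so $G(e_1+t(\pm1,2))<0$ for one choice of sign and small $t>0$.

Let $f=0$ on $O$ and $f=1$ elsewhere. Then $\theta(v)=0<1=p(v)$. By Theorem 2.1, $\Sigma_v$ is not closed, so [15, Theorem 5.1] does not apply.

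**Example 4.5.** We show that (MF) cannot be dropped from Theorem 4.3(iii), and that Theorem 4.1 does not give a homotopy equivalence in general.

In $\mathbb R^3$, let $h(x)=\operatorname{dist}(x,[0,e_1])-1$ and $Z=[e_3,e_1+e_3]$. For a curve $\gamma$ on the boundary of $D$, specified below, put
$$C=\operatorname{co}\big(Z\cup\gamma\cup\{x\mid\|x\|\le\tfrac12\}\big)\subset\operatorname{cl}D.$$
Let $\rho$ be the Minkowski functional of $C$, and let $g=\rho^2-1$. For $v\in\mathbb S$ and $w=v/\sigma_D(v)$ we have $\langle w,\cdot\rangle\le\rho$. Hence the function
$$G=g+2(1-\langle w,\cdot\rangle)=(\rho-1)^2+2(\rho-\langle w,\cdot\rangle)\in\mathcal G_v$$
satisfies $S(G)=A_v$, and so $\theta=p$.

If $A_v\ne\emptyset$, then $\Sigma_v$ is closed by (2.1). Otherwise $G$ is positive and grows quadratically, so $\Sigma_v=\mathbb R^4$. The lsc assumption on $h^Q$ holds by [15, Lemma 3.1]. Thus all hypotheses of [15, Theorem 5.1] are satisfied.

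The face of $\operatorname{cl}D$ exposed by $v$ is $\{v\}$, $v+[0,e_1]$ or $\{v+e_1\}$, according as the first coordinate of $v$ is negative, zero or positive. The set $A_v$ is the convex hull of the points of $Z\cup\gamma$ in this face. In both cases below, this gives $A=Z\cup\gamma$.

(a) Let $\gamma=\{(-s,s,\sqrt{1-2s^2})\mid0<s\le\frac12\}$ and $f(x)=-x_1-2x_2$. Then $A\cap L(f,<,0)=A\setminus\{e_3\}$ is disconnected, whereas $L(\theta,<,0)=\gamma\cup\{e_3\}$ is an arc.

(b) Let $\gamma=\{(\sin^2(1/s),\sin s,\cos s)\mid0<s\le1\}$ and $f=0$. Then $A$ is a topologist's sine curve, so it is not path connected. But $L(\theta,\le,0)=\{(0,\sin s,\cos s)\mid0\le s\le1\}$ is an arc.

## 5. Surrogate duality

We now characterize the equality of optimal values. Two features of the problem must be handled together: $A$ is not convex, and $\Sigma_v$ need not be convex either.

Let $K\subset\mathbb R^N$ be a convex cone containing $0$, let $X\subset\mathbb R^N$ be a nonempty closed cone, and let $y\in\mathbb R^N$. Given $d_1,\dots,d_k\in\mathbb R^N$, put
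$$K_0=K,\quad X_0=X,\qquad K_r=K_{r-1}\cap d_r^\perp,\quad X_r=T_{X_{r-1}}(d_r).$$
We call $(d_1,\dots,d_k)$ an *obstruction for $(K,X,y)$* if $d_k\notin X_{k-1}$ and
$$d_r\in K_{r-1}^\circ,\qquad(y+\mathbb R_+d_r)\cap X_{r-1}=\emptyset\qquad(r=1,\dots,k).$$
We say that $a$ is *positive on* $U$ if $\langle a,u\rangle>0$ for all $u\in U$.

**Lemma 5.1.** *Let $d\in X$ and $(y+\mathbb R_+d)\cap X=\emptyset$. Let $V\ni y$ be an open convex cone with $V+\mathbb Rd=V$ and $V\cap T_X(d)=\emptyset$. Then there is an open convex cone $U\ni y$ such that $U\cap X=\emptyset$, $d\in\operatorname{cl}U$ and $U+\mathbb Rd=V$.*

*Proof.* We use the following observation twice.

$(*)$ If the points $z_k$ lie in a compact subset of $V$, $r_k\ge0$ and $z_k+r_kd\in X$, then $(r_k)$ is bounded.

Indeed, suppose that $r_k\to\infty$ along a subsequence. Then $d+r_k^{-1}z_k\in X$, so a cluster point of that subsequence of $(z_k)$ lies in $V\cap T_X(d)$.

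Call a compact convex set $Q\subset V$ *free* if $(Q+\mathbb R_+d)\cap X=\emptyset$. A small closed ball $Q_0$ centred at $y$ is free. Otherwise $z_k+r_kd\in X$ for some $z_k\to y$ and $r_k\geq0$, and $(*)$ gives a limit point in $(y+\mathbb R_+d)\cap X$.

Let $Q$ be nonempty and free, and let $Q'\subset V$ be a closed ball. We claim that $\operatorname{co}(Q\cup(Q'+kd))$ is free for some positive integer $k$. If not, then for every $k$ we have $z_k+r_kd\in X$, where
$$z_k=(1-t_k)q_k+t_kq_k',\qquad q_k\in Q,\quad q'_k\in Q',\quad t_k\in[0,1],\quad r_k\ge kt_k.$$
By $(*)$, $(r_k)$ is bounded, so $t_k\to0$. A limit point then lies in $(Q+\mathbb R_+d)\cap X$, a contradiction.

Choose closed balls $Q'_1,Q'_2,\dots$ in $V$ whose interiors cover $V$. By the claim, there are free sets $Q_l=\operatorname{co}(Q_{l-1}\cup(Q'_l+k_ld))$ for $l\ge1$. Let $U$ consist of all positive multiples of points of the increasing union $\bigcup_l(\operatorname{int}Q_l+\mathbb R_+d)$.

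Then $U$ is an open convex cone in $V$ that contains $y$ and misses $X$. It contains $d+y/r$ for every $r>0$, so $d\in\operatorname{cl}U$. Finally, $U+\mathbb Rd$ contains every $\operatorname{int}Q_l'$, so it equals $V$. □

**Lemma 5.2.** *The following statements are equivalent.*

(i) *There is an open convex cone $U\ni y$, disjoint from $X$, on which no element of $K$ is positive.*

(ii) *There is an obstruction for $(K,X,y)$.*

*In this case there is an obstruction of length at most $N$.*

*Proof.* (i)⇒(ii). Put $U^+=-U^\circ$ and $e=\dim\operatorname{span}(U^+\cup K)$. We construct an obstruction of length at most $e$ by induction on $e$.

Since $0\in X$, we have $0\notin U$, and so $U^+\ne\{0\}$. Since $U$ is open, every nonzero element of $U^+$ is positive on $U$. Hence $U^+$ contains no line and $U^+\cap K=\{0\}$. It follows that $\operatorname{ri}U^+\cap K=\emptyset$.

By proper separation [12, Theorems 11.3 and 11.7], there is $d\in\operatorname{cl}U\cap K^\circ$ that is not orthogonal to all of $U^+\cup K$. As $U+\operatorname{cl}U\subset U$, the ray $y+\mathbb R_+d$ misses $X$. If $d\notin X$, then $(d)$ is an obstruction.

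Suppose that $d\in X$. If $u_k\to u\in U$ and $t_k>0$, then $d+t_ku_k\in U$ for large $k$. Thus $U$ misses $T_X(d)$, and so does $U'=U+\mathbb Rd$. No element of $K\cap d^\perp$ is positive on $U'$. Moreover $(U')^+=U^+\cap d^\perp$, so the dimension $e$ has decreased. By induction there is an obstruction for $(K\cap d^\perp,T_X(d),y)$. Placing $d$ in front of it gives one for $(K,X,y)$.

(ii)⇒(i). We use induction on the length $k$. Suppose first that $d_1\notin X$, as happens when $k=1$. Then the segment $[y,d_1]$ misses $X$. A small open convex neighbourhood of it generates an open convex cone $U$ that misses $X$. Since $d_1\in U\cap K^\circ$, no element of $K$ is positive on $U$.

If $d_1\in X$, then $(d_2,\dots,d_k)$ is an obstruction for $(K_1,X_1,y)$. Let $V$ be the cone given by induction. We may replace $V$ by $V+\mathbb Rd_1$. Take $U$ from Lemma 5.1, and suppose that $a\in K$ is positive on $U$. Since $d_1\in\operatorname{cl}U\cap K^\circ$, we get $\langle a,d_1\rangle=0$. Then $a\in K_1$ is positive on $U+\mathbb Rd_1=V$, a contradiction. □

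Next we deal with the nonconvexity of $\Sigma_v$. A *splitting* of $\Sigma_v$ is a pair $(P_v,M_v)$ with these properties:

- $P_v$ is a convex cone with $0\in P_v\subset\Sigma_v$;
- $M_v=S(G_0)$ for some $G_0\in\mathcal G_v$;
- every $a\in\Sigma_v\setminus P_v$ is nonpositive on $M_v$.

Let $K_v=\bigcup_{G\in\mathcal G_v}\operatorname{epi}G^*$. This is a convex cone, and $K_v\subset\Sigma_v\subset\operatorname{cl}K_v$.

**Lemma 5.3.**

(i) *If $\Sigma_v$ is convex, then $(\Sigma_v,\mathbb R^n)$ is a splitting.*

(ii) *Suppose that $I$ is finite or that all $g_i$ are real analytic. Then there is a smallest set $M_v$ among the sets $S(G)$ with $G\in\mathcal G_v$ and $G\ge0$. The pair $(K_v,M_v)$ is a splitting.*

*Proof.* (i) Take $G_0=0$.

(ii) The nonnegative members of $\mathcal G_v$ form a convex cone. If $I$ is finite, this cone is finite dimensional, and we choose $G_0$ in its relative interior. For every $G$ in the cone, $G_0-\varepsilon G\ge0$ for some $\varepsilon>0$. Hence $S(G_0)\subset S(G)$.

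In the analytic case, the zero set of a nonnegative $G$ is convex and contains the line through any two of its points. So it is affine or empty. Choose $G_0\geq0$ whose zero set has least dimension, with $\dim\emptyset=-1$. Then $S(G_0+G)=S(G_0)\cap S(G)$ forces $S(G_0)\subset S(G)$.

Now let $a\in\operatorname{cl}\operatorname{cone}\operatorname{epi}G^*$ with $G\in\mathcal G_v$, so that $a\le0$ on $S(G)$. If $G\ge0$, then $a\le0$ on $M_v$. Otherwise $G$ has a Slater point, so $a\le tG$ for some $t\ge0$, and $a\in K_v$. □

To treat points and directions at infinity together, we use the closed cone
$$\hat A=\{s\hat x\mid s>0,\ x\in A\}\cup(\mathbb R^n\times\mathbb R_+).$$
The open convex cones disjoint from $\hat A$ are exactly the sets $\{s\hat x\mid s>0,\ x\in O\}$, where $O\subset\mathbb R^n$ is open, convex and disjoint from $A$.

**Theorem 5.4.** *Assume that each $\Sigma_v$, $v\in\Omega$, has a splitting $(P_v,M_v)$. This holds if $I$ is finite, if all $g_i$ are real analytic, or if all $\Sigma_v$ are convex. Then the following statements are equivalent.*

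(i) *For all $v\in\Omega$ and $y\in M_v$, there is no obstruction of length at most $n+1$ for $(P_v,\hat A,\hat y)$.*

(ii) *For every usc quasiconvex $f$,*
$$\inf_{x\in A}f(x)=\inf_{v\in\Omega}\ \sup_{(\mu,\lambda)\in\mathbb R^m_+\times\mathbb R_+^{(I)}}\inf\Big\{f(x)\ \Big|\ \sum_j\mu_j\ell_j(v_j,x)+\sum_i\lambda_ig_i(x)\le0\Big\}.$$

(iii) *For every usc quasiconvex $f$ and every $v\in\Omega$, there is $G\in\mathcal G_v$ with $\inf_{S(G)}f\ge\inf_Af$.*

*Proof.* We show that each statement is equivalent to the following one.

(S) For every $v\in\Omega$ and every nonempty open convex set $O$ disjoint from $A$, there is $G\in\mathcal G_v$ with $S(G)\cap O=\emptyset$.

Statement (iii) follows from (S) applied to $O=\{x\mid f(x)<\inf_Af\}$; if this set is empty, take $G=0$. By (3.1), (iii) implies (ii).

Assume (ii), and let $O$ be as in (S). The function $f$ equal to $0$ on $O$ and to $1$ elsewhere is usc and quasiconvex, and $\inf_Af=1$. Thus $\theta(v)\ge1$ for every $v$, so some $G\in\mathcal G_v$ has $\inf_{S(G)}f>0$. This proves (S).

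It remains to compare (S) with (i). Fix $v$ and $O$. By (2.1) and separation, the required $G$ exists if and only if some $a\in\Sigma_v$ is positive on $O$. If $O\cap M_v=\emptyset$, we can take $G=G_0$. If $O$ meets $M_v$, any such $a$ must lie in $P_v$.

Therefore (S) holds if and only if, for all $v\in\Omega$ and $y\in M_v$, every open convex cone that contains $\hat y$ and misses $\hat A$ admits an element of $P_v$ that is positive on it. By Lemma 5.2, this is (i). □

**Remark 5.5.** Theorem 5.4 contains the equality of [15, Theorem 5.1]. If $\Sigma_v$ is closed, then it equals the convex cone $\operatorname{cl}K_v$. Its polar lies in $\hat A$, because $\hat x\in K_v^\circ$ implies $x\in A_v$. Let $U$ be a nonempty open convex cone that misses $\hat A$. Separating $U$ from $\Sigma_v^\circ$ gives an element of $\Sigma_v$ that is positive on $U$. So (i) holds for the splitting $(\Sigma_v,\mathbb R^n)$.

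Under the conditions of Theorem 5.4, statement (iii) shows that the inner supremum is attained at every $v$ that attains the outer infimum. We do not assert attainment at other $v$ unless $\Sigma_v$ is closed. Systems without a splitting are not covered. By Lemma 5.3, these have infinitely many constraints, not all analytic.

**Corollary 5.6.** *Let $I$ be finite and $C$ bounded. Suppose that each $g_i$ and $h_j$ is differentiable at the points of $A$ where it vanishes. Assume the Abadie condition at every $x\in A$:*
$$\{u\mid\langle\nabla g_i(x),u\rangle\le0\text{ if }g_i(x)=0,\ \ \langle\nabla h_j(x),u\rangle\ge0\text{ if }h_j(x)=0\}\subset T_A(x).$$
*Then statements (i)–(iii) of Theorem 5.4 hold.*

*Proof.* We verify (S). If $A_v\cap\operatorname{cl}O=\emptyset$, then Theorem 2.2 gives the required $G$, since $C$ is bounded. Otherwise take $x\in A_v\cap\operatorname{cl}O$ and put
$$\Lambda=\{u\mid\langle\nabla g_i(x),u\rangle\le0\text{ if }g_i(x)=0,\ \ \langle v_j,u\rangle\ge0\text{ if }\ell_j(v_j,x)=0\}.$$
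For $u\in\Lambda$ and small $t>0$ we have $\ell_j(v_j,x+tu)\le0$, so $h_j(x+tu)\ge0$. Hence $\langle\nabla h_j(x),u\rangle\ge0$ whenever $h_j(x)=0$. The Abadie condition gives $\Lambda\subset T_A(x)$.

The open convex cone $\{s(z-x)\mid s>0,\ z\in O\}$ misses $T_A(x)$, because $x\in\operatorname{cl}O$ and $O\cap A=\emptyset$. Separating it from $\Lambda$ gives $w\in\Lambda^\circ$ with $\langle w,\cdot-x\rangle>0$ on $O$. By Farkas' lemma,
$$w=\sum_i\lambda_i\nabla g_i(x)-\sum_j\mu_jv_j,$$
with nonnegative multipliers supported on the active constraints of the subproblem. By convexity, the corresponding $G\in\mathcal G_v$ satisfies $G\ge\langle w,\cdot-x\rangle$. So $G>0$ on $O$. □

**Example 5.7.** Let $C$ be the closed unit disc in $\mathbb R^2$, and let
$$h(x)=\|x-(1-r)e_1\|^2-r^2,\qquad 0<r\ne1.$$
The two circles touch at $e_1$, so (MF) fails. For $g(x)=\|x\|-1$, the computation of Example 4.4 shows that $\Sigma_{e_1}$ is not closed.

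If $r<1$, then $A$ contains the unit circle, and the Abadie condition holds at every point of $A$. Duality holds by Corollary 5.6.

If $r>1$, then $A=\{e_1\}$, and the answer depends on $g$. We use the splittings of Lemma 5.3(ii).

- Let $g(x)=\|x\|-1$. Then $M_{e_1}=\mathbb R_+e_1$. Take $y=2e_1$, $d_1=\hat e_1$ and $d_2=(e_2,0)$. We have $T_{\hat A}(d_1)=\mathbb Rd_1$, and $K_{e_1}\cap d_1^\perp$ consists of the multiples of $x_1-1$. So $(d_1,d_2)$ is an obstruction, and duality fails for some $f$.
- Let $g(x)=\|x\|^2-1$. Then $g+2\ell(v,\cdot)=\|\cdot-v\|^2+2(\sigma_D(v)-1)$. Hence $M_{e_1}=\{e_1\}\subset A$, and $M_v=\emptyset$ for $v\ne e_1$. There is no obstruction, and duality holds for every usc quasiconvex $f$.

Both choices of $g$ give the same feasible set and, by (FM), the same cones $K_v$. Thus no condition on $A$ and the cones $K_v$ alone can characterize surrogate duality, and the sets $M_v$ in Theorem 5.4 are needed.
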